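# Lexicographically Optimal Shaping of Buffered Streams in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to smooth the traffic that a server sends over a shared link to $K$ clients during $T$ time steps. Each client has its own buffer capacity and no individual bandwidth limit. Demands are known in advance, and data are divisible. Anastasiadis, Varman, Vitter, and Yi computed the lexicographically optimal schedule for this problem in $O(KT^2\log T)$ time. We give a deterministic algorithm that takes $O(KT)$ time, counting arithmetic operations and comparisons at unit cost. The bound matches the input size for every $K$ and $T$. The algorithm regroups the data into at most $K$ layers and adds each layer to the optimal schedule in $O(T)$ time. We extend it to distribution trees whose proxies have shared buffers and whose links have no individual bandwidth limits. For a tree with $V$ nodes and depth $D$, we compute the lexicographically optimal traffic out of the source in $O(DVT)$ time.

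**Index Terms**—Data smoothing, streaming, prefetching, lexicographic optimization, speed scaling, linear-time algorithms.

## 1 Introduction

Compressed media files are consumed at rates that vary widely over time. A server that delivers several such files over one link can use the client buffers to move transfers away from busy periods. The *lexicographically optimal*, or *lexopt*, schedule has the smallest possible peak load, then the smallest second-highest load, and so on. It also has minimum variance. A server may have to recompute it whenever the set of clients changes, so its cost matters.

Anastasiadis, Varman, Vitter, and Yi [1] studied three versions of this problem. They solved two in $O(KT)$ time. For the third, in which the clients have different buffer capacities, their algorithm takes $O(KT^2\log T)$ time. We improve that result in two ways:

1. For clients with limited buffers and unlimited bandwidth, we compute the lexopt aggregate and all individual schedules in $O(KT)$ time (Theorem 1). This is optimal, since every demand must be read.
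2. For a tree of buffered proxies serving such clients, we compute the lexopt traffic out of the source over all joint schedules (Theorem 3). For fixed depth, the time is again linear in the input size.

Both algorithms are exact and deterministic. We count arithmetic operations and comparisons at unit cost, and the bounds do not depend on the magnitudes of the data. We do not treat clients that have both a buffer limit and a bandwidth limit.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the main algorithm, and Section 5 supplies its search subroutine. Section 6 treats proxies. Sections 7 and 8 discuss limitations and open questions.

## 2 Related Work

Salehi et al. [2] smooth a single stream optimally, which can be done in $O(T)$ time. Zhao and Tripathi [3] minimize the peak rate of several multiplexed streams. The algorithm in [1] repeatedly removes an interval of peak rate to reach the lexopt schedule. Smoothing through intermediate buffers has been studied for one stream on a path [4] or a multicast tree [5].

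Our problem is an instance of the speed scaling problem of Yao, Demers, and Shenker [6] with $n=O(KT)$ jobs. The best published strongly polynomial bound that we know for speed scaling is the $O(n^2)$ bound of Li, Yao, and Yuan [7]. The problem is also a lexicographically optimal flow problem in the sense of Megiddo [8] and Fujishige [9], so parametric maximum flow [10] applies. For integer data, one can use the almost-linear flow algorithm of Chen et al. [11] or the recent randomized near-linear algorithm of Wice [12]. The resulting bounds exceed $KT$ by at least polylogarithmic factors and depend on the magnitudes of the data.

Describing a convex optimum through a family of binary threshold problems is a known technique [9], [13]. For total variation on a chain, Kolmogorov, Pock, and Rolínek [14] obtain $O(n\log n)$ time with piecewise quadratic costs and $O(n\log\log n)$ time with piecewise linear costs. Quadratic allocation under nested constraints has $O(n\log n)$ algorithms [15], [16]. We need linear time on chains whose coupling terms depend on the threshold, and we prove that subroutine in full.

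Several other ingredients are standard. We use prune and search [17], linear-time selection [18], and doubling search [19]. Our layers follow the idea of Mirsky's decomposition [20], and we use the monotonicity argument of Topkis [21]. Lemma 1 is Horn's feasibility condition [22] with Glover's greedy rule [23], and Lemma 2 specializes [6], [8], [9]. The covering step in Lemma 8 comes from the usual proof of the Hardy–Littlewood maximal inequality.

## 3 Definition of the Data Transmission Problem

Time steps are numbered $1,\dots,T$, and $(a,b]$ denotes the steps $a+1,\dots,b$. By step $t$, client $k$ must have received at least $L_k(t)$ and at most $U_k(t)$ units of data. Here $L_k(t)$ is the sum of its first $t$ demands. With a buffer of capacity $\mu_k$, no smaller than any single demand,
$$U_k(t)=\min\{L_k(t-1)+\mu_k,\ L_k(T)\}.$$
We allow any nondecreasing bounds $L_k\le U_k$ with $L_k(0)=U_k(0)=0$ and $L_k(T)=U_k(T)$.

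A schedule $s_k\ge0$ is *valid* if its prefix sums lie between $L_k$ and $U_k$. The *aggregate* of valid schedules is $s=\sum_k s_k$. It is *lexopt* if its entries, sorted in decreasing order, form the lexicographically smallest sequence among all aggregates. We write $s(B)=\sum_{t\in B}s(t)$. A *run* of a set of steps is a maximal interval in it. A *least minimizer* of a set function is a minimizer contained in all the others.

**TABLE 1. Summary of Symbols**

| Symbol | Description |
|---|---|
| $K$, $T$ | numbers of streams and time steps |
| $f(B)$ | amount of data that must be sent within the set $B$ |
| $f_k$, $s^{(k)}$ | the function $f$ and the lexopt aggregate for layers $1,\dots,k$ |
| $P_k$, $Q_k$ | cumulative upper and lower bounds for those layers |
| $e_t$, $\lambda_t$ | terms and thresholds of a chain |
| $\tau_i$ | mark at position $i$ |
| $V$, $D$, $M$ | tree size, tree depth, and proxy buffer capacity |

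The data at offset $x\in(0,L_k(T)]$ of client $k$ may be sent in the *window* $(a,b]$, where
$$a=\max\{t:U_k(t)<x\},\qquad b=\min\{t:L_k(t)\ge x\}.$$
Merging the lists $L_k$ and $U_k$ divides the data, in $O(T)$ time, into *blocks* of positive size with one window each.

We call a list of blocks a *stream* if its windows are distinct and both of their endpoints are nondecreasing along the list. A stream has at most $2T$ blocks, and each client gives one stream. A *placement* distributes every block over its window.

Sending a client's data in order turns a valid schedule into a placement. Conversely, the blocks due by step $t$ have total size $L_k(t)$, and those allowed to start by step $t$ have total size $U_k(t)$. Every placement therefore gives a valid schedule. From now on, the input is any collection of $K$ streams.

Let $f(B)$ be the total size of the blocks whose windows lie in $B$. This function is supermodular and is additive over the runs of $B$.

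**Lemma 1.** *A vector $s\ge0$ with total $f((0,T])$ is an aggregate if and only if $s(I)\ge f(I)$ for every interval $I$. A corresponding placement can be found in $O(KT)$ time.*

**Proof.** Necessity is clear. For sufficiency, give step $t$ capacity $s(t)$. Process the blocks by right endpoint, preserving the order within each stream. Put each block into the earliest free capacity in its window.

Suppose that a block with right endpoint $b$ is the first that does not fit. Let $a$ be the last step up to $b$ that is not full, or $0$ if there is none. This block, and every block with data in $(a,b]$, has its window inside $(a,b]$. Otherwise it would have filled step $a$ first. Hence $f((a,b])>s((a,b])$, a contradiction. All blocks fit, and they use all the capacity.

Bucket sorting orders the blocks. Each stream keeps a pointer to the first step it may still use. The pointer never moves back, so each stream costs $O(T)$. □

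**Lemma 2.** *The aggregate $s$ that minimizes $\sum_t s(t)^2$ is the unique lexopt aggregate. For every real $\theta$, the set $A=\{t:s(t)>\theta\}$ is the least minimizer of $g(B)=\theta|B|-f(B)$. Every run $C$ of $A$ satisfies $s(C)=f(C)$.*

**Proof.** A block with data in $A$ has its whole window in $A$. Otherwise, moving a little of it out of $A$ would reduce the sum of squares. Thus $s(C)=f(C)$ for each run. For every $B$,
$$g(B)\ge\sum_{t\in B}(\theta-s(t))\ge\sum_{t\in A}(\theta-s(t))=g(A),$$
and the second inequality is strict unless $B\supseteq A$.

Any aggregate $s'$ satisfies
$$\sum_t\max\{s'(t)-\theta,0\}\ge f(A)-\theta|A|=\sum_t\max\{s(t)-\theta,0\}.$$
If $s'$ were lexicographically smaller, this would fail when $\theta$ is the first entry of the sorted $s'$ that differs from the sorted $s$. If the sorted vectors agree, then $s'$ also minimizes the sum of squares, and strict convexity gives $s'=s$. □

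## 4 Data Transmission to Clients with Limited Buffers

### 4.1 The Algorithm

We say that $(a',b']$ *strictly encloses* $(a,b]$ if $a'<a$ and $b<b'$. This never happens within one stream. The *layer* of a block is one plus the number of streams that have a window strictly enclosed by its window. Layers range from $1$ to $K$.

Consider the blocks in layers $1,\dots,k$. Let $f_k$ be their function $f$, and let $s^{(k)}$ be their lexopt aggregate. Let $P_k(a)$ be the total size of those with left endpoint less than $a$. Let $Q_k(b)$ be the total size of those with right endpoint at most $b$. Then $Q_k(t)\le P_k(t)$. For $k=0$, all these quantities vanish.

We obtain $s^{(k)}$ from $s^{(k-1)}$ by solving a problem of the following form. A *chain* has binary variables $y_1,\dots,y_m$, fixed boundary values $y_0=y_{m+1}=0$, and cost
$$E_\theta(y)=\sum_{t=0}^{m}e_t(y_t,y_{t+1};\theta),\qquad\theta\in\mathbb R.$$
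Each term comes with a sorted list of breakpoints. These divide the $\theta$-axis into intervals that are closed on the left and open on the right. On each interval, each of the term's four entries is a given affine function or $+\infty$. We require two properties:

- **(C1)** Each term is submodular: $e_t(0,0)+e_t(1,1)\le e_t(0,1)+e_t(1,0)$ for every $\theta$.
- **(C2)** The minimum of $E_\theta$ is always finite. There are *thresholds* $\lambda_t\in[-\infty,+\infty]$ such that the least minimizer $y(\theta)$ has $y_t(\theta)=1$ exactly when $\theta<\lambda_t$.

Section 5 computes the thresholds in time linear in the size of the chain.

For layer $k$, take $m=T$. Write $s=s^{(k-1)}$, set $s(0)=s(T+1)=-\infty$, and let $r_t=\max\{\theta,s(t)\}$. The terms are
$$
\begin{aligned}
e_t(0,0)&=0,& e_t(0,1)&=\begin{cases}P_k(t)&\text{if }s(t)\le\theta,\\+\infty&\text{otherwise,}\end{cases}\\
e_t(1,1)&=r_t,& e_t(1,0)&=\begin{cases}r_t-Q_k(t)&\text{if }s(t+1)\le\theta,\\+\infty&\text{otherwise.}\end{cases}
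\end{aligned}\tag{1}
$$
Each term has at most two breakpoints, however many layers have already been added. Fig. 1 gives the algorithm.

```
Input:  K streams over T steps
Output: a placement whose aggregate is lexopt

1. compute the layer of every block and the tables P_k, Q_k
2. set s(t) := 0 for 1 ≤ t ≤ T
3. for k = 1, ..., K
4.     compute the thresholds λ_t of chain (1)
5.     set s(t) := max{s(t), λ_t} for 1 ≤ t ≤ T
6. place the blocks under s by Lemma 1
```

Fig. 1. Outline of the algorithm for clients with limited buffers.

### 4.2 Optimality Proof

**Lemma 3.** *For $a\le b$, we have $f_k((a,b])\ge Q_k(b)-P_k(a)$, with equality if $(a,b]$ contains a window of layer $k$. Consequently,*
$$f((a,b])=\max_{0\le k\le K}\{Q_k(b)-P_k(a)\}.\tag{2}$$

**Proof.** Suppose one block strictly encloses another. Every stream counted for the inner block is counted for the outer block. The stream of the inner block is counted only for the outer block. Hence the outer block has a higher layer.

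The difference $Q_k(b)-P_k(a)$ equals $f_k((a,b])$ minus the size of the blocks in layers up to $k$ that strictly enclose $(a,b]$. If $(a,b]$ contains a window of layer $k$, there are no such blocks. For (2), take the highest layer with a window in $(a,b]$, or $k=0$ if there is none. □

**Lemma 4.** *Chain (1) satisfies (C1) and (C2), and $s^{(k)}(t)=\max\{s^{(k-1)}(t),\lambda_t\}$.*

**Proof.** Property (C1) follows from $Q_k\le P_k$. Fix $\theta$ and put $g_j(B)=\theta|B|-f_j(B)$. Let
$$A=\{t:s^{(k-1)}(t)>\theta\},\qquad A'=\{t:s^{(k)}(t)>\theta\}.$$
By Lemma 2, these are the least minimizers of $g_{k-1}$ and $g_k$. Let $Y^*$ be the union of the runs of $A'$ that contain a window of layer $k$.

We first show that $A'=A\cup Y^*$. The function $g_{k-1}-g_k$ is nondecreasing under inclusion, and $A'$ minimizes $g_k$. Therefore $g_{k-1}(A\cup A')\ge g_{k-1}(A')$. Submodularity gives $g_{k-1}(A\cap A')\le g_{k-1}(A)$, so $A\subseteq A'$.

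Now let $C$ be a run of $A'$ with no window of layer $k$. The functions $g_k$ and $g_{k-1}$ agree on subsets of $C$. Additivity over runs gives
$$g_k(C)-g_k(A\cap C)=g_{k-1}(A\cup C)-g_{k-1}(A)\ge0.$$
Replacing $C$ by $A\cap C$ in $A'$ thus does not increase $g_k$. Since $A'$ is least, $C\subseteq A$. This proves $A'=A\cup Y^*$.

Identify a binary vector with its set $Y$ of ones. By (1), its cost is finite exactly when every run of $Y$ is a run of $A\cup Y$. In that case $A\setminus Y$ is a union of runs of $A$, so Lemma 2 gives $s^{(k-1)}(A\setminus Y)=f_{k-1}(A\setminus Y)$. Also $g_{k-1}(A)=\theta|A|-s^{(k-1)}(A)$. Summing (1) and applying Lemma 3, we get
$$
\begin{aligned}
g_{k-1}(A)+E_\theta(Y)
&=\theta|A\cup Y|-f_{k-1}(A\setminus Y)-\sum_{\text{runs }(a,b]\text{ of }Y}\bigl(Q_k(b)-P_k(a)\bigr)\\
&\ge g_k(A\cup Y)\ \ge\ g_k(A').
\end{aligned}
$$
The set $Y^*$ has finite cost and makes both inequalities tight. It is therefore a minimizer, and every minimizer $Y$ makes both tight.

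Tightness of the second inequality gives $A\cup Y\supseteq A'$. Tightness of the first shows that $A\setminus Y$ contains no window of layer $k$. Every run of $Y^*$ thus lies in a run of $A\cup Y$ that is a run of $Y$. Hence $Y^*$ is the least minimizer.

Finally, let $\lambda_t$ be the maximum of $\min_{u\in I}s^{(k)}(u)$ over intervals $I$ that contain both $t$ and a window of layer $k$. Set $\lambda_t=-\infty$ if the layer is empty. Then $t\in Y^*$ exactly when $\theta<\lambda_t$, which proves (C2). The formula for $s^{(k)}$ follows because $A'=A\cup Y^*$ for every $\theta$. □

**Theorem 1.** *For $K$ clients with limited buffers and unlimited bandwidth, and more generally for any $K$ streams, the algorithm in Fig. 1 computes valid schedules with lexopt aggregate in deterministic $O(KT)$ time.*

**Proof.** By Lemma 4, the vector $s$ equals $s^{(k)}$ after iteration $k$. At the end it is the lexopt aggregate of all blocks, and Lemma 1 realizes it. The time bound is proved next. □

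### 4.3 Algorithm Complexity

For each stream $j$ and each $a$, let $\delta_j(a)$ be the right endpoint of its first block with left endpoint greater than $a$. Use $T+1$ if there is no such block. One scan per stream computes these values.

A window $(a,b]$ strictly encloses a window of stream $j$ exactly when $\delta_j(a)<b$. We radix sort the $O(KT)$ integer pairs $(a,\delta_j(a))$ together with the windows, putting windows first in ties. A counting scan then gives all layers. Prefix sums over time and layer give $P_k$ and $Q_k$. Step 1 therefore costs $O(KT)$.

Each chain has $T$ variables and $O(T)$ breakpoints, so it costs $O(T)$ by Theorem 2 below. Step 6 costs $O(KT)$ by Lemma 1. The total is $O(KT)$.

This bound cannot be improved. The output has $KT$ entries, and even the aggregate alone determines the sum of all $KT$ demands.

## 5 Threshold Search on a Chain

We now solve a chain with $m$ variables and $N$ breakpoints that satisfies (C1) and (C2). The plan is to discard breakpoints until $O(m)$ remain, eliminate half of the variables, and recurse. The difficulty is to discard a constant fraction of the breakpoints in linear time, since different parts of the chain need tests at different values of $\theta$.

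### 5.1 The Algorithm

Each variable keeps a *bracket* $[\mathit{lo}_t,\mathit{hi}_t)$ with $\mathit{lo}_t\le\lambda_t\le\mathit{hi}_t$. Initially it is the whole line. For $\theta$ outside the bracket, $y_t(\theta)$ is known. The two boundary variables have empty brackets.

Each variable stores its two adjacent terms restricted to its bracket. Their breakpoints strictly inside the bracket are its *marks*. Fig. 2 gives the outline.

```
Input:  a chain with m variables
Output: its thresholds

1. if m = 0, return
2. while there are at least 5000m marks
3.     scan from left to right to form segments
4.     scan from right to left to form pieces
5.     test each piece at 3060 quantiles and shrink the brackets
6. clip the terms and eliminate the odd-numbered variables
7. solve the remaining chain recursively
8. recover the thresholds of the eliminated variables
```

Fig. 2. Outline of the threshold search.

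**Positions and probes.** In each round of Steps 3–5, we give each variable one *position* per mark and one filler position with mark $0$. We number the positions $1,\dots,n$ in the order of their variables. Positions $0$ and $n+1$ represent the boundary variables. Position $i$ has mark $\tau_i$ and inherits $\lambda_i$ and $y_i(\theta)$ from its variable.

A *probe* at $\theta$ from position $u$ to position $v\ge u$ requires that $y_u(\theta)$ be known. It returns $y_u(\theta),\dots,y_z(\theta)$ for some $z\in[u,v]$, and guarantees that $y(\theta)$ is constant on $(z,v]$. If $y_v(\theta)$ is also known, the probe therefore determines all values from $u$ to $v$. Lemma 5 implements a probe in $O(v-u+1)$ time.

We have a *cut* at $c$ if, for every $\theta$, we know at least one of $y_c(\theta)$ and $y_{c+1}(\theta)$. There are cuts at $0$ and $n$. Finding $y_c(h)\ne y_{c+1}(h)$ at any single value $h$ gives a cut: the zero persists for $\theta\ge h$, and the one persists for $\theta\le h$. A probe can start or end at a cut by using whichever position is known.

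**Segments.** The first scan divides the positions into consecutive *segments* of two kinds. A *closed* segment stores a nearby cut. An *open* segment stores:

- a *height* $h$, which is a median of its marks;
- a *sign*, which is the value of $y(h)$ at its first position;
- a *parent*, which is an earlier segment.

An open segment *covers* $\theta$ if its sign is $0$ and $\theta\ge h$, or its sign is $1$ and $\theta\le h$. The value of $y(\theta)$ at its first position then equals its sign.

Suppose a segment of length at most $2\ell$ ends at $x$. The routine $\mathrm{Back}(x,\ell)$ starts at that segment. While the current segment is open and its parent has left endpoint at least $x-2\ell$, it moves to the parent. It returns the segment where it stops.

**First scan.** Start with the empty closed segment $(0,0]$, storing cut $0$, and with $x=0$ and $\ell=1$. While $x+\ell\le n$, make the following attempt.

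1. Let $I=(x,x+\ell]$, let $\theta$ be a median of its marks, and let $R=\mathrm{Back}(x,\ell)$.
2. If $R$ is closed, probe at $\theta$ from its cut to $x+\ell$. If $R$ is open, probe from its first position to $x+\ell$. In the open case, use $\theta$ if $R$ covers $\theta$, and use the height of $R$ otherwise.
3. If $R$ is open and the returned values are not all equal, accept $I$ as a closed segment, storing a cut that they reveal.
4. Otherwise, if the probe was at $\theta$ and returned $y_{x+1}(\theta)$, accept $I$ as an open segment. Give it height $\theta$, that value as its sign, and parent $R$.
5. Otherwise, the attempt fails.

After an acceptance, advance $x$ by $\ell$ and replace $\ell$ by $\max\{1,\ell/2\}$. After a failure, double $\ell$. The last segment therefore always has length at most $2\ell$. When the scan stops, $(x,n]$ becomes a leftover segment that stores nothing.

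The construction gives two invariants for an accepted segment $(x,x+\ell]$:

- **(I1)** If it is closed, its cut lies in $[x-2\ell,x+\ell]$.
- **(I2)** If it is open, its parent has left endpoint at least $x-2\ell$. If the parent is also open, it has the same sign and covers the height of the segment.

**Second scan.** Start from the cut $c=n$. To find the next cut $c'$, make the following attempt for $\ell=1,2,4,\dots$ until one succeeds.

1. If $c\le2\ell$, take $c'=0$.
2. Otherwise, consider the segment containing position $c-2\ell$. If it is longer than $\ell$, the attempt fails.
3. Otherwise, let $x$ be its right endpoint, so that $c-2\ell\le x<c-\ell$. Let $R=\mathrm{Back}(x,\ell)$. If $R$ is closed, take its cut as $c'$.
4. If $R$ is open, with first position $u$ and height $h$, probe at $h$ from $u$ to the cut $c$. This determines $y(h)$ on $[u,x]$. If these values are not all equal, take a cut between two of them as $c'$. Otherwise, the attempt fails.

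We call $(c',c]$ a *piece*, and continue from $c'$ until we reach $0$. The leftover segment is never used in item 3, because $x<n$. By (I1) and the definition of Back, a successful attempt satisfies
$$\ell\le c-c'\le8\ell.\tag{3}$$
In item 1, the lower bound holds because $\ell=1$ or the preceding attempt had $c>\ell$.

**Quantile tests.** Put $r=3060$. In a piece with $p$ positions, select the marks of ranks $\lceil jp/r\rceil$ for $1\le j\le r$. Probe at each of these values between the two cuts of the piece. The selected values divide the line into open gaps, each containing fewer than $p/r$ marks of the piece.

For each position $i$, we learn the largest selected value $q<\lambda_i$ and the smallest selected value $q'\ge\lambda_i$. We use $-\infty$ or $+\infty$ when there is none. We intersect the bracket of its variable with $[q,q')$. The position is *settled* if $\tau_i\notin(q,q')$. A settled position that is not a filler loses its mark.

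**Elimination.** When $\theta$ lies outside the brackets of both variables of a term, we *clip* the term. Its entry at the known pair of values becomes $0$, and its other entries become $+\infty$. For each odd $t\le m$, we then replace the two terms adjacent to $y_t$ by
$$e'(\alpha,\beta;\theta)=\min_{y\in\{0,1\}}\{e_{t-1}(\alpha,y;\theta)+e_t(y,\beta;\theta)\}.\tag{4}$$
After the recursive call, $y_{t-1}(\theta)$ and $y_{t+1}(\theta)$ are known for all $\theta$. With these values substituted, $y_t(\theta)=1$ exactly when $y=1$ is strictly cheaper in (4). One scan of the two terms finds $\lambda_t$.

### 5.2 Correctness Proof

**Lemma 5.** *A probe from $u$ to $v$ can be performed in $O(v-u+1)$ time.*

**Proof.** Let $u$ and $v$ belong to variables $p$ and $q$. The case $p=q$ is immediate, so assume $p<q$. Fix $y_p$ to its known value. Also fix every variable strictly between $p$ and $q$ whose bracket excludes $\theta$. Call the other variables strictly between them *free*.

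Omit terms that contain no free variable. Read each remaining term between $p$ and $q$ from the list of a free variable. All positions of a free variable lie in $[u,v]$, so this takes $O(v-u+1)$ time.

For $\beta=0,1$, compute the least minimizer $y^\beta$ of this subchain with $y_q=\beta$. Dynamic programming does so in linear time by preferring $0$ during backtracking. The true vector $y(\theta)$ restricts to one of these two solutions. If only one has finite cost, return it.

Otherwise, submodularity shows that the coordinatewise minimum of $y^0$ and $y^1$ is optimal for $\beta=0$. Hence $y^0\le y^1$. If the two agree at some variable, they agree before it, since there both are the least solution of the same problem. After their last agreement, $y^0$ is all zeros and $y^1$ is all ones. Return their common prefix. □

We say that $\theta$ *separates* position $i$ if
$$\lambda_i\le\theta\le\tau_i\qquad\text{or}\qquad\tau_i\le\theta<\lambda_i.$$
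An interval $H\subseteq[1,n]$ is *$\gamma$-flat* if a single value separates at least $\gamma|H|$ of its positions. If $\theta$ is a median mark of $H$ and $y(\theta)$ is constant on $H$, then $\theta$ separates at least half of $H$. Below, intervals are truncated to $[1,n]$ where necessary.

**Lemma 6.** *Suppose $R=\mathrm{Back}(x,\ell)$ is open, with first position $u$ and height $h$. If $y(h)$ is constant on $[u,x]$, then $h$ separates at least $\ell/3$ positions of $(x-2\ell,x]$.*

**Proof.** The segments visited by Back are disjoint and open, and they lie in $[u,x]\subseteq(x-2\ell,x]$. Let $\Lambda$ be their total length. The first has left endpoint at least $x-\Lambda$. By (I2), passing to a parent lowers the left endpoint by at most twice the length of the current segment. The parent of $R$ therefore has left endpoint at least $x-3\Lambda$. Since Back stopped at $R$, we have $3\Lambda>2\ell$.

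Suppose the sign of $R$ is $0$. Then $\lambda_i\le h$ throughout $[u,x]$. By (I2), every visited segment has height at least $h$, so at least half of its marks are at least $h$. Thus $h$ separates at least $\Lambda/2>\ell/3$ positions.

For sign $1$, we have $\lambda_i>h$ throughout and all the heights are at most $h$. The same count applies. □

**Lemma 7.** *Every piece is contained in a $\frac1{306}$-flat interval.*

**Proof.** We proceed in three steps.

*Failed attempts.* We claim that when the first scan fails at $(x,\ell)$, some value separates at least $\ell/3$ positions of $(x-2\ell,x+\ell]$. If the probe was at the median $\theta$, it did not return $y_{x+1}(\theta)$. Then $y(\theta)$ is constant on $I$, and $\theta$ separates half of $I$.

Otherwise, $R$ is open and does not cover $\theta$. Let $u$ be its first position and $h$ its height, and suppose its sign is $0$, so that $\theta<h$. The probe returned only zeros, so $y(h)$ is nondecreasing on $[u,x+\ell]$. If $y_{x+1}(h)=1$, then $\lambda_i>h>\theta$ throughout $I$, and $\theta$ separates half of $I$. If $y_{x+1}(h)=0$, Lemma 6 applies. Sign $1$ is symmetric.

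*Segments.* We claim that each segment $S$ of length at least two lies in a $\frac1{18}$-flat interval. For this argument, regard the leftover segment as accepted with the final value of $\ell$.

Let $(x,x+\ell]$ be the last segment, up to and including $S$, that was accepted immediately after a failure. It exists because $\ell$ stays equal to one until a failure occurs. The lengths halve from there to $S$, so $S\subseteq(x,x+2\ell]$. The failure at $(x,\ell/2)$ gives $\ell/6$ positions of $(x-\ell,x+\ell/2]$ separated by one value. Hence $(x-\ell,x+2\ell]$ is $\frac1{18}$-flat.

*Pieces.* Let $(c',c]$ be found with parameter $\ell$. By (3), it lies in $J=(c-8\ell,c]$. If $\ell=1$, then $J$ is $\frac18$-flat, since every position is separated by its own mark.

Otherwise, the attempt with $\ell/2$ failed. If it failed in item 4, Lemma 6 gives $\ell/6$ separated positions in $J$, so $J$ is $\frac1{48}$-flat. If it failed in item 2, then $J$ meets a segment longer than $\ell/2$. That segment lies in a $\frac1{18}$-flat interval $H$, and $|J|\le16|H|$. Thus $J\cup H$ is $\frac1{18\cdot17}$-flat. □

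**Lemma 8.** *The quantile tests settle at least $n/2448$ positions.*

**Proof.** Put $\gamma=1/306$, so that $r=10/\gamma$. If $\theta$ separates an unsettled position $i$, then $\theta$ and $\tau_i$ lie in the same open gap. For a fixed $\theta$, a piece of length $p$ therefore has at most $p/r$ positions that are separated but unsettled.

Fix a position $i$. For an interval $H$, let $\widehat H$ be the smallest interval containing $H$ and $i$. Choose a longest $\gamma$-flat interval $H$ with $|\widehat H|\le2|H|$. One exists by Lemma 7.

Every piece that meets $H$ has length at most $2|H|$. Otherwise, Lemma 7 would give a $\gamma$-flat interval $H'$ that meets $H$ and has $|H'|>2|H|$. Then
$$|\widehat{H'}|\le|H'|+|\widehat H|<2|H'|,$$
contrary to the choice of $H$.

The pieces meeting $H$ thus have total length at most $5|H|$. The number of settled positions in $H$ is at least
$$\gamma|H|-5|H|/r=\gamma|H|/2\ge\gamma|\widehat H|/4.$$
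Every position therefore lies in an interval of which at least a fraction $\gamma/4$ is settled. A minimal cover of $[1,n]$ by these intervals covers each position at most twice. Hence at least $\gamma n/8=n/2448$ positions are settled. □

**Theorem 2.** *For a chain satisfying (C1) and (C2), with $m\ge1$ variables and $N$ breakpoints, the algorithm in Fig. 2 computes all thresholds in deterministic $O(m+N)$ time.*

**Proof.** Probes return true values, so all brackets remain valid. Clipping preserves (C1). At each $\theta$, it forces some variables to their values in $y(\theta)$ and changes the cost of the remaining vectors by a constant. It therefore preserves the least minimizer.

Minimizing over a variable preserves submodularity. The minimizers of the new chain are the projections of the old minimizers. Hence (C2) holds with the same thresholds for the surviving variables.

Given its neighbors, an eliminated variable equals one in the least minimizer exactly when that choice is strictly cheaper. Correctness follows by induction on $m$. The time bound is proved next. □

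### 5.3 Algorithm Complexity

An attempt with parameter $\ell$ in either scan costs $O(\ell)$. This covers the median, the parent pointers, and one probe, whose length is $O(\ell)$ by (I1). An array gives the segment containing any position.

Consecutive failures have doubling parameters. Their cost is charged to the next segment or, by (3), to the next piece. A final sequence of failures in the first scan costs $O(n)$. The quantile tests use a constant number of selections and probes per piece. A round therefore costs $O(n)$.

Suppose a round begins with $\nu\ge5000m$ marks, so that $n=\nu+m$. At most $m$ settled positions are fillers. By Lemma 8, the round removes at least
$$\nu/2448-m>\nu/5000$$
marks. Initially $\nu\le2N$, so all rounds together cost $O(m+N)$.

After the loop, clipping leaves $O(m)$ breakpoints, namely marks and bracket endpoints. In (4), each of the four entries gains at most one breakpoint between consecutive old ones. Steps 6 and 8 thus cost $O(m)$, and the recursive chain has $\lfloor m/2\rfloor$ variables and $O(m)$ breakpoints.

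These constants do not depend on the recursion level, because each level first reduces its marks below $5000m$. The costs form a geometric series, and the total is $O(m+N)$.

## 6 Data Transmission through Proxies with Shared Buffers

Now let the source be the root of a tree with $V$ nodes and depth $D$. The leaves are clients as in Section 3, and the other nonroot nodes are proxies. No link has a bandwidth limit.

Consider a proxy with buffer capacity $M$. Let $S$ be its cumulative input and $S'$ its cumulative output to all its children. We require
$$0\le S(t)-S'(t)\le M,\qquad S(0)=S'(0)=0,\qquad S(T)=S'(T).\tag{5}$$
The proxy fetches data in the order in which it forwards them, and may forward them in the step in which they arrive. We seek the lexopt total traffic out of the source.

Smoothing one level at a time, as proposed in [1], need not achieve this objective. Take two proxies with $M=0$, each serving one client with buffer capacity $2$. Let the demands be $(2,0)$ and $(0,2)$. Smoothing at each proxy gives source traffic $(3,1)$, while $(2,2)$ is feasible.

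### 6.1 The Algorithm

Working upward, we give each nonroot node a family of streams. Its aggregates will be exactly the input schedules with which the node can serve its subtree. A client has its own stream.

At a proxy, take the union of the families of its children. Write $f(a,b)=f((a,b])$ for this union, with $f(a,b)=0$ when $a\ge b$. Put $M_0=0$ and $M_a=M$ for $a\ge1$, and define
$$\varphi(a,b)=f(a,b)-M_a,\qquad f^+(a,b)=\max\{\varphi(a,b),0\}.$$
The family of the proxy gives window $(a,b]$ the total size
$$\Delta(a,b)=f^+(a,b)-f^+(a+1,b)-f^+(a,b-1)+f^+(a+1,b-1).$$

At the source, we apply Theorem 1 to the union of its children's families. We then work downward. A proxy with cumulative input $S$ uses the cumulative output
$$S'(b)=\max_{0\le a\le b}\{S(a)-M_a+f(a,b)\}.\tag{6}$$
It divides this output among its children by Lemma 1.

### 6.2 Optimality Proof

**Lemma 9.** *If the children of a proxy have $\kappa$ streams in total, the sizes $\Delta$ define a family of at most $\kappa+1$ streams. Its aggregates are exactly the feasible inputs of the proxy, and (6) gives a feasible output for each of them.*

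**Proof.** The function $\varphi$ does not decrease when its interval grows. Its mixed difference
$$\varphi(a,b)-\varphi(a+1,b)-\varphi(a,b-1)+\varphi(a+1,b-1)$$
is the old total size at window $(a,b]$, which is nonnegative.

If both middle values are positive, this inequality gives $\Delta(a,b)\ge0$. If at most one is positive, $\Delta(a,b)\ge0$ follows because $\varphi(a,b)$ is at least as large as either. The sizes $\Delta$ inside $(a,b]$ telescope to $f^+(a,b)$.

If $\varphi(a,b)\le0$, the new size is zero. If $\varphi(a+1,b-1)>0$, it equals the old size, and we keep the old blocks in their streams. The remaining windows satisfy
$$\varphi(a,b)>0\ge\varphi(a+1,b-1).\tag{7}$$
By monotonicity, none of these strictly encloses another. Those of positive size form one additional stream.

If the input $S$ has a feasible output $S'$, then (5) gives
$$S(b)-S(a)\ge S'(b)-S'(a)-M_a\ge\varphi(a,b).$$
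Also $S(b)\ge S(a)$ and $S(T)=f^+(0,T)$. By Lemma 1, the input is an aggregate of the new family.

Conversely, suppose the input is such an aggregate, and define $S'$ by (6). Every term in the maximum is at most $S(b)$. The term $a=b$ equals $S(b)-M_b$, and for $b=T$ the term $a=0$ equals $S(T)$. Hence (5) holds.

For $b<c$, let $a$ attain the maximum for $b$. Since $f(a,c)\ge f(a,b)+f(b,c)$, we get $S'(c)\ge S'(b)+f(b,c)$. By Lemma 1, the output is an aggregate of the children's streams. □

**Theorem 3.** *For a tree with $V$ nodes and depth $D$, with limited buffers and no individual bandwidth limits, we can compute feasible schedules on all links whose total traffic out of the source is lexopt. The algorithm is deterministic and takes $O(DVT)$ time.*

**Proof.** By induction with Lemma 9, the feasible source schedules are exactly the aggregates of the union formed at the source. Theorem 1 finds the lexopt one, and the downward pass realizes it. The time bound is proved next. □

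### 6.3 Algorithm Complexity

Consider a proxy whose children have $\kappa$ streams. We build the tables of Section 4 in $O(\kappa T)$ time. Formula (2) then evaluates $f$ in $O(\kappa)$ time.

Let $\beta(a)$ be the least $b$ with $\varphi(a,b)>0$, or $T+1$ if there is none. This function is nondecreasing, so $O(T)$ evaluations compute it. We keep the old blocks with $b>\beta(a+1)$. The windows in (7) are those with $\beta(a)\le b\le\min\{\beta(a+1),T\}$, and their sizes take $O(T)$ further evaluations.

Substituting (2) into (6) gives
$$S'(b)=\max_{0\le k\le\kappa}\Bigl\{Q_k(b)+\max_{0\le a\le b}\bigl(S(a)-M_a-P_k(a)\bigr)\Bigr\}.$$
Running maxima compute this in $O(\kappa T)$ time, and Lemma 1 has the same cost.

By Lemma 9, $\kappa$ is at most the number of descendants of the proxy. Each node has at most $D$ ancestors, so the total time, including the work at the source, is $O(DVT)$.

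## 7 Discussion

The algorithm never identifies the critical intervals in order of rate, as the algorithm in [1] does. Instead, Lemma 4 shows that the previous aggregate and the two arrays $P_k,Q_k$ contain everything needed to add a layer. This is why the cost per layer is independent of $K$.

Our results are worst-case bounds, and we report no experiments. The constants in Section 5 are large and have not been optimized, so we make no claim about speed on practical inputs. Theorem 3 optimizes the traffic out of the source. The schedules it gives on the other links are feasible but need not be lexopt.

## 8 Conclusions and Future Work

Lexopt transmission to clients with limited buffers and unlimited bandwidth takes $\Theta(KT)$ time. All three problems solved in [1] therefore have linear-time algorithms. The limited-buffer result extends, still in linear time, to proxy trees of fixed depth.

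Two questions remain. The first is whether the factor $D$ can be removed from Theorem 3. The second is whether linear time is possible when each client has both a buffer limit and a bandwidth limit. Flow algorithms solve that case in polynomial time, but our layering does not apply to it, because a block can no longer be distributed freely over its window.
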